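# The Number of Features Selected by the $l_1$-norm Support Vector Machine in Ultra-high Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Lian and Fan (2018) for the debiased $l_1$-norm support vector machine (SVM) assumes a bound on the number of selected features. They conjectured that this number is $O_p(s)$, where $s$ is the sparsity of the population coefficients. We show that under their assumptions, with constants free of the dimension $p$, its exact worst-case order is $s\log p$. We consider their estimator, which has no unpenalized intercept, with penalty a large fixed multiple of $\sqrt{\log p/N}$, and sample size $N$ satisfying $\log N=O(\log p)$ and $s^2\log p=o(N)$. The upper bound needs no upper eigenvalue condition. In an explicit model with $p$ growing faster than every power of $N$, the SVM selects $(2+o_p(1))s\log p$ features as $s\to\infty$, and it can select order $\log p$ features when $s=2$. Both directions come from one likelihood ratio inequality, which replaces Stein's formula for the hinge loss.

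**Keywords:** classification, degrees of freedom, divide and conquer, model size, sparsity

## 1. Introduction

The $l_1$-norm SVM (Bradley and Mangasarian, 1998; Zhu et al., 2003) is a linear classifier that selects features while it is being fitted. The accuracy of SVM coefficients is well understood. Koo et al. (2008) gave a Bahadur representation in fixed dimension. Peng et al. (2016) proved the rate $\sqrt{s\log p/N}$ in high dimensions, Dedieu (2019) refined it, and Zhang et al. (2016) studied nonconvex penalties. Distributed estimation and inference were developed by Lian and Fan (2018), Wang et al. (2019) and Zhou et al. (2026).

Much less is known about how many features are selected. This number enters the procedure of Lian and Fan (2018) twice. A bound on it is their assumption (A6), which controls their empirical process remainder. It also sets the threshold for the aggregated estimator in their simulations. They conjectured that it is $O_p(s)$, by analogy with Theorem 3 of Belloni and Chernozhukov (2011) for quantile regression.

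Bounds of that kind, including those of Zhang and Huang (2008) and Belloni and Chernozhukov (2013) for the lasso, involve the largest sparse eigenvalue of the design. This eigenvalue is unbounded when the features share a common component, as independent uniform features on $[0,1]$ do through their mean. The closest result we know without such a condition is due to Bellec and Zhang (2021). For least squares with Gaussian noise, they bound the expected size of the lasso model by order $s\log(p/s)$ under a restricted eigenvalue condition. Their proof uses Stein's formula and the identity between model size and degrees of freedom (Zou et al., 2007). That route is not available for the SVM, which has binary responses, an unsmooth loss and no model for the noise.

In this paper we determine the worst-case model size under the assumptions of Lian and Fan (2018), for the usual penalty level and $s^2\log p=o(N)$. Theorem 1 shows that their (A6) holds with a bound of order $s\log p$, so it need not be assumed. Theorem 2 gives a model in which this order is attained, and finds the leading constant. Their assumptions therefore do not imply the conjecture, and the missing factor $\log p$ is a power of $N$ when $p$ grows exponentially. In the same model, their rule for choosing the threshold loses a factor $\sqrt{\log p}$ in $l_2$ error when the true Hessian is used.

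The main tool is a change of measure that raises or lowers the density of one feature near the margin. Each observation lying exactly on the fitted margin then contributes a constant factor to a censored likelihood ratio, and there are as many such observations as selected features. The proof enumerates basic solutions, as Koenker and Bassett (1978) did to obtain the density of regression quantiles. Counting interpolated points as degrees of freedom also appears in Li and Zhu (2008).

Section 2.1 proves the upper bound, Section 2.2 analyzes the example, and Section 2.3 treats the thresholded aggregated estimator. Section 3 lists what remains open. The appendices prove three propositions and compare the assumptions.

**Notations.** We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the usual vector norms, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{L_1}$ for the largest absolute row sum of a matrix. The vector $\beta_{-1}$ is $\beta$ without its first entry. Positive constants $c,C$ may change from line to line and never depend on $N,p,s$.

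## 2. Model size of $l_1$-SVM

### 2.1 An upper bound

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$, and put $z=yx$. Let $\beta_0$ minimize $R(\beta)=E(1-z^T\beta)_+$, and let $s=\|\beta_0\|_0$. The $l_1$-SVM is

$$\hat\beta=\arg\min_\beta\ \frac1N\sum_{i=1}^N(1-z_i^T\beta)_++\lambda\|\beta\|_1,\qquad \lambda=A\sqrt{\frac{\log p}{N}},\tag{1}$$

where $A$ is a fixed constant. We study $\hat K=\|\hat\beta\|_0$ as $N\to\infty$, always assuming

$$\log N=O(\log p),\qquad s^2\log p=o(N).\tag{2}$$

Both conditions are also imposed in Theorem 1 of Lian and Fan (2018). The second says that $s\lambda\to0$.

Let $H$ be the Hessian of $R$ at $\beta_0$ and let $\Theta_0=H^{-1}$. We need the following part of their assumptions on the distribution, with a fixed constant $L_0$.

**(A1)** The two class-conditional densities of $x$ are supported in $[0,1]^p$ and are $L_0$-Lipschitz as functions of $x_1\in\mathbb R$.

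**(A2)** $\beta_{01}\ge1/L_0$.

**(A3)** $\|\Theta_0\|_{L_1}\le L_0$.

Their (A4) and (A6) require $\|\hat\beta-\beta_0\|_1\le Cs\lambda$ and $\hat K\le K$, each with probability at least $1-p^{-C}$. We will prove both. Their (A5) concerns only a smoothing kernel.

We work under weaker conditions. Put $w=z_{-1}$ and $\omega=(y,x_2,\dots,x_p)$, and let $F(\cdot\mid\omega)$ be the conditional distribution function of $z_1$. Let $\vartheta(v)=\arcsin\sqrt v$, and let $L$ be a fixed constant.

**(B1)** The vector $z$ has a density, $\|z\|_\infty\le1$, $\beta_{01}\ge1/L$ and $P(z^T\beta_0\le1)\ge1/L$. The function $t\mapsto\vartheta(F(t\mid\omega))$ is Lipschitz with constant $\ell=\ell(\omega)$, where $E\ell^2\le L$.

**(B2)** Whenever $\|\delta\|_1\le1/L$,
$$R(\beta_0+\delta)-R(\beta_0)\ge L^{-1}\{\|\delta\|^2+E[\ell^2(w^T\delta_{-1})^2]\}.$$

Appendix B shows that (A1)–(A3) imply (B1)–(B2), and gives a second sufficient condition that allows strongly dependent features. Neither (B1) nor (B2) bounds the largest eigenvalue of $H$. Note that (B1) gives $F'(t\mid\omega)\le\ell(\omega)$.

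For $\beta_1>0$, define $m(\beta)=(1-w^T\beta_{-1})/\beta_1$ and $m_0=m(\beta_0)$. Then $z^T\beta\le1$ if and only if $z_1\le m(\beta)$. Since $E[zI\{z^T\beta_0\le1\}]=0$,

$$R(\beta)-R(\beta_0)=\beta_1E\int_{m_0}^{m(\beta)}\{m(\beta)-t\}F'(t\mid\omega)\,dt.\tag{3}$$

Let $I_-,I_0,I_+$ be the sets of indices $i$ with $z_i^T\hat\beta<1$, $z_i^T\hat\beta=1$ and $z_i^T\hat\beta>1$, respectively. The Karush–Kuhn–Tucker conditions give $\alpha\in[0,1]^N$ and a subgradient $\kappa$ of $\|\cdot\|_1$ at $\hat\beta$ such that

$$\alpha_i=1\ \ (i\in I_-),\qquad\alpha_i=0\ \ (i\in I_+),\qquad\sum_i\alpha_iz_i=N\lambda\kappa.\tag{4}$$

For observation $i$ we write $F_i=F(\cdot\mid\omega_i)$, $\ell_i=\ell(\omega_i)$ and

$$u_i=F_i(z_{i1}),\qquad a_i=F_i(m_{0i}),\qquad v_i=F_i(m_i(\hat\beta)).$$

The $u_i$ are independent uniform variables, independent of the $\omega_i$.

We use three propositions, all proved in Appendix A. The first follows the localization argument of van de Geer (2008), and the second is a general position statement. The third is the main tool.

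**Proposition 1** *Assume (B1)–(B2). For every $b>0$ there is $A_0(b)\ge1$, depending only on $b$, such that for $A\ge A_0(b)$ and large $N$, with probability at least $1-p^{-b}$,*

$$\|\hat\beta-\beta_0\|_1\le Cs\lambda\le\beta_{01}/4,\qquad R(\hat\beta)-R(\beta_0)\le Cs\lambda^2,\qquad I_-\ne\emptyset.$$

**Proposition 2** *If $z$ has a density, then almost surely $\hat\beta$ is unique and $\hat K=|I_0|$.*

**Proposition 3** *Assume (B1). Let $Q_i$ be a distribution function on $[0,1]$ with density $q_i$, which may depend on $\omega_i$. On the event $\hat\beta_1>0$, define*

$$\Lambda=\prod_{i\in I_-}\frac{Q_i(v_i)}{v_i}\ \prod_{i\in I_0}q_i(v_i)\ \prod_{i\in I_+}\frac{1-Q_i(v_i)}{1-v_i}.$$

*Then, with an empty maximum equal to zero,*

$$E\Big[I\{\hat\beta_1>0\}\,\Lambda\,\hat\beta_1\max_{i\in I_-}\frac{v_i}{\ell_i}\Big]\le N.\tag{5}$$

*Consequently, under the conditions of Proposition 1 and for $0<\eta<1$, we have $\log\Lambda\le C\log(N/\eta)$ with probability at least $1-3\eta-p^{-b}$.*

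We also use two standard inequalities. Let $(\phi_i,\tilde z_i)$ be independent and identically distributed, where $\tilde z_i\in[-2,2]^p$ and $\phi_i$ is an $L_i$-Lipschitz function on $\mathbb R$ with $\phi_i(0)=0$. For a subset $\mathcal D$ of the $l_1$ ball of radius $t$, put

$$Z=\sup_{\delta\in\mathcal D}\Big|\sum_i\{\phi_i(\tilde z_i^T\delta)-E\phi_i(\tilde z_i^T\delta)\}\Big|.$$

Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and Hoeffding's maximal inequality give, with an absolute constant,

$$EZ\le Ct\sqrt{N\,EL_1^2\,\log p}.\tag{6}$$

If also $|\phi_i|\le C$ and $E\phi_i(\tilde z_i^T\delta)^2\le\varsigma^2$ on $\mathcal D$, then Talagrand's inequality (Bousquet, 2002) gives, for $u>0$,

$$P\{Z>C(EZ+\varsigma\sqrt{Nu}+u)\}\le e^{-u}.\tag{7}$$

**Theorem 1** *Assume Equation 2 and either (A1)–(A3) or, more generally, (B1)–(B2). For every $b>0$ and $A\ge A_0(b+1)$ there is a constant $C$ such that, for large $N$,*

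$$P(\|\hat\beta\|_0\le Cs\log p)\ge1-p^{-b}.$$

**Proof of Theorem 1.** We work on the event of Proposition 1, with exponent $b+1$. Apply Proposition 3 with

$$Q_i(v)=v+\tfrac12h_i(v),\qquad h_i(v)=\max\{-v,\ \min(v-a_i,\,1-v)\}.$$

The density $q_i$ equals $3/2$ on $(a_i/2,(1+a_i)/2)$ and $1/2$ elsewhere. The function $h_i$ has the sign of $v-a_i$, and $|h_i(v)|\le\min(v,1-v,|v-a_i|)$. Define

$$\rho_i^-(v)=1+\frac{h_i(v)}{2v},\qquad\rho_i^+(v)=1-\frac{h_i(v)}{2(1-v)},$$

extended to the endpoints by continuity. These are the factors of $\Lambda$ on $I_-$ and $I_+$, and both lie in $[1/2,3/2]$. Put $\Delta_i(v)=|\vartheta(v)-\vartheta(a_i)|$ and

$$(\rho_i,k_i)=\begin{cases}(\rho_i^-,\ a_i^{-1/2}),&u_i\le a_i,\\ (\rho_i^+,\ (1-a_i)^{-1/2}),&u_i>a_i.\end{cases}$$

Then $\rho_i(a_i)=1$ and $E[k_i^2\mid\omega_i]\le2$.

We need two properties of $\rho_i$. First, it is $3k_i$-Lipschitz as a function of $\vartheta(v)$. Indeed, on the three linear pieces of $h_i$, the derivative $|d\rho_i^-/dv|$ equals $0$, $a_i/(2v^2)$ and $1/(2v^2)$. We have $v\ge a_i/2$ on the second piece and $v\ge1/2$ on the third. Since $dv/d\vartheta\le2\sqrt v$, it follows that $|d\rho_i^-/d\vartheta|\le2^{3/2}a_i^{-1/2}$. The case of $\rho_i^+$ is symmetric.

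Second, for fixed $v$,

$$E[1-\rho_i(v)\mid\omega_i]=\frac{v-a_i}2\Big\{\frac{h_i(v)}v+\frac{h_i(v)}{1-v}\Big\}\le8\Delta_i(v)^2.\tag{8}$$

To see the inequality, use $|h_i(v)|/v\le2|v-a_i|/\max(v,a_i)$ and

$$(v-a_i)^2/\max(v,a_i)\le4(\sqrt v-\sqrt{a_i})^2\le4\Delta_i(v)^2,$$

together with the same bounds for $1-v$ and $1-a_i$.

Now set

$$\psi_i(v)=1-\rho_i(v)+200\min\{1,k_i^2\Delta_i(v)^2\}.$$

We bound each factor of $\Lambda$ from below in terms of $\psi_i$.

Suppose $i\notin I_0$. Its factor equals $\rho_i(v_i)$ except in two cases. If $i\in I_-$ and $u_i>a_i$, then $v_i>a_i$, so $\rho_i^-(v_i)\ge1\ge\rho_i^+(v_i)$. If $i\in I_+$ and $u_i\le a_i$, the reverse inequalities hold. Thus the factor is always at least $\rho_i(v_i)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, its logarithm is at least $-\psi_i(v_i)$.

Suppose $i\in I_0$, so that $v_i=u_i$. Consider first $k_i\Delta_i(v_i)\le0.1$. If $u_i\le a_i$, then $0.9\sqrt{a_i}\le\sqrt{v_i}\le\sqrt{a_i}$, so $q_i(v_i)=3/2$. The same holds by symmetry if $u_i>a_i$. In this case also $\psi_i(v_i)\ge-0.3$. If instead $k_i\Delta_i(v_i)>0.1$, then $\psi_i(v_i)\ge1.5$ and $q_i(v_i)\ge1/2$. Either way, $\log q_i(v_i)\ge0.1-\psi_i(v_i)$.

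Summing and using Proposition 2, we obtain

$$\hat K/10\le\log\Lambda+\sum_i\psi_i(v_i).\tag{9}$$

By Proposition 3 with $\eta=p^{-b-1}$, the first term is at most $C\log p$.

For the second term, let $\tilde z=(m_0,w^T)^TI\{|m_0|\le2\}$ and $\hat\delta=(\hat\beta-\beta_0)/\hat\beta_1$. We claim that

$$v_i=F_i(m_{0i}-\tilde z_i^T\hat\delta).$$

If $|m_{0i}|\le2$, the argument on the right equals $m_i(\hat\beta)$. If $|m_{0i}|>2$, then $\|\hat\beta-\beta_0\|_1\le\beta_{01}/4$ implies that $m_i(\hat\beta)$ has the same sign as $m_{0i}$ and modulus greater than one. Hence $v_i=a_i$, and the claim holds again.

By Proposition 1 and (B2), $\hat\delta$ belongs to

$$\mathcal D=\{\delta:\|\delta\|_1\le Cs\lambda,\ E[\ell^2(\tilde z^T\delta)^2]\le Cs\lambda^2\}.$$

The function $\phi_i(t)=\psi_i(F_i(m_{0i}-t))$ is bounded, vanishes at zero, and is $Ck_i\ell_i$-Lipschitz, with $E(k_i\ell_i)^2\le2L$. Given $\omega_i$, its mean and second moment are at most $C\ell_i^2t^2$, by Equation 8 and the Lipschitz bound. Equations 6 and 7 now give, with probability at least $1-p^{-b-1}$,

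$$\sup_{\delta\in\mathcal D}\sum_i\phi_i(\tilde z_i^T\delta)\le C\Big(Ns\lambda^2+s\lambda\sqrt{N\log p}+\sqrt{Ns\lambda^2\log p}+\log p\Big)\le Cs\log p.$$

Substituting in Equation 9 completes the proof. ■

### 2.2 An example attaining the bound

Let $y,e,x_2,\dots,x_p$ be independent, with the following laws, none of which depends on $N,p,s$.

- The label $y$ is uniform on $\{-1,1\}$.
- The variables $x_3,\dots,x_p$ have a common density $\nu$ on $[0,1]$, symmetric about $1/2$, with variance $\sigma^2$. The main case is the uniform density.
- The variable $x_2$ has a $C^1$ density supported in $[1/4,3/4]$, symmetric about $1/2$, with variance $\sigma_2^2$.
- The variable $e$ has an even $C^1$ density $\varphi$ supported in $[-1/16,1/16]$, equal to a constant $\varphi_0>0$ near zero.

Put $t_0=E|e|$. For $s\ge2$, define

$$x_1=\frac12x_2+\frac1{2s}\sum_{j=3}^sx_j+y(t_0+e)=:\gamma_0^Tx_{-1}+y(t_0+e).\tag{10}$$

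Then $x\in[0,1]^p$ and $z_1=t_0+w^T\gamma_0+e$. Moreover $Ew=0$, and with $\sigma_j=\sigma$ for $j\ge3$,

$$\Sigma=E[ww^T]=\tfrac14\mathbf 1\mathbf 1^T+\mathrm{diag}(\sigma_2^2,\dots,\sigma_p^2).$$

Since $E[zI\{e\le0\}]=0$, the population solution is $\beta_0=(1,-\gamma_0^T)^T/t_0$. It has $s$ nonzero entries, the first being the largest in modulus. We have $m_0=t_0+w^T\gamma_0$ and $H=t_0\varphi_0E[\tilde z\tilde z^T]$, so

$$\Theta_0=(t_0\varphi_0)^{-1}\{\beta_0\beta_0^T+\mathrm{diag}(0,\Sigma^{-1})\}.\tag{11}$$

The Sherman–Morrison formula gives $\|\Sigma^{-1}\|_{L_1}\le2\max_j\sigma_j^{-2}$, and $\|\beta_0\|_1\le2/t_0$. Hence (A2) and (A3) hold, and (A1) holds when $\nu$ is uniform. For every $\nu$, conditions (B1)–(B2) hold by the second criterion in Appendix B. Proposition 1 then gives (A4).

**Theorem 2** *Consider the model in Equation 10, with fixed $A\ge A_0(2)$, and put*

$$c_*=2\sigma^2/\sigma_2^2-4-8\sigma(A-\sigma).$$

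*Assume Equation 2, $\log s=o(\log p)$, $\log N=o(s\log p)$ and $2s+c_*\ge0$. Then*

$$\|\hat\beta\|_0=(2s+c_*)\log p+o_p(s\log p).$$

*In particular, $\|\hat\beta\|_0/(s\log p)\to2$ in probability if $s\to\infty$.*

The two additional growth conditions hold whenever $\log N=o(\log p)$. For given $A$, a small enough $\sigma_2$ makes $c_*\ge0$, so Theorem 1 is then sharp for every $s\ge2$ allowed by Equation 2. For instance, with $s=2$ and $\log p=N^{0.9}$, the SVM selects order $N^{0.9}$ features.

**Proof of Theorem 2.** Write $r^2=s\lambda^2$, so that $Nr^2=A^2s\log p$, and let $S=\{2,\dots,s\}$. Define

$$\hat d_1=1/\hat\beta_1-t_0,\qquad\hat d=-\hat\beta_{-1}/\hat\beta_1-\gamma_0,\qquad\mu_i=\hat d_1+w_i^T\hat d,$$

where $\hat d$ is indexed by $2,\dots,p$. Then $1-z_i^T\hat\beta=\hat\beta_1(\mu_i-e_i)$. Let $V=\hat d_1^2+\hat d^T\Sigma\hat d$. By Proposition 1 and Equation 3, with probability tending to one,

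$$\max_i|\mu_i|\le|\hat d_1|+\|\hat d\|_1\le Cs\lambda=o(1),\qquad V\le Cr^2,\qquad v_i=\tfrac12+\varphi_0\mu_i.$$

*Step 1: a quadratic expansion.* Let $Y_i=I\{e_i\le0\}$ and $B_i(t)=(t-e_i)_+-(-e_i)_+-Y_it$. For small $|t|$ we have $EB_i(t)=\varphi_0t^2/2$. On $[-\rho,\rho]$, the function $B_i$ is Lipschitz with constant $I\{|e_i|\le\rho\}$. Take $\rho=C's\lambda$ for any fixed $C'$. Equation 6 gives

$$\sup_{|d_1|+\|d\|_1\le\rho}\Big|\frac1N\sum_iB_i(d_1+w_i^Td)-\frac{\varphi_0}2(d_1^2+d^T\Sigma d)\Big|=O_p(\rho^{3/2}\lambda)=o_p(r^2).\tag{12}$$

*Step 2: the scores.* Put

$$\xi=-\frac1N\sum_iY_iw_i,\qquad\xi'=\frac1N\sum_i(1-Y_i)w_i,\qquad\xi_*=\sigma\sqrt{\frac{\log p}N}.$$

Second moments give $\|\xi_S\|+\|\xi_S'\|=O_p(\sqrt{s/N})=o_p(r)$.

For $j>s$, write $w_{ij}=y_i/2+y_i(x_{ij}-1/2)$. The first part contributes the same $O_p(N^{-1/2})=o_p(\xi_*)$ term to every coordinate. Given all $(y_i,e_i)$, the second parts are independent, identically distributed, bounded and symmetric, with variance $\sigma^2$. Also $\sum_iY_i/N\to1/2$ in probability. Since $\log p=o(N)$, Bernstein's inequality gives, for every fixed real $\eta$,

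$$\max_{j>s}|\xi_j+\eta\xi_j'|\le\{\sqrt{1+\eta^2}+o_p(1)\}\xi_*.\tag{13}$$

By the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1), a standardized sum of $n$ such variables exceeds $t$ with probability $\exp\{-(1+o(1))t^2/2\}$ when $t\to\infty$ and $t=o(\sqrt n)$. Thus the second part of $\xi_j$ exceeds $(1-\eta)\xi_*$ with conditional probability $p^{-(1-\eta)^2+o(1)}$. By conditional independence across $j$, for every fixed $\eta\in(0,1/2)$ and with probability tending to one,

$$\#\{j>s:\xi_j\ge(1-2\eta)\xi_*\}\ge p^\eta.\tag{14}$$

The same holds for $-\xi$.

*Step 3: the weight on irrelevant features.* Hold $\beta_1=\hat\beta_1$ fixed in Equation 1. By Equation 12, $\hat d$ minimizes

$$\Psi(d)=-\xi^Td+\frac{\varphi_0}2d^T\Sigma d+\lambda(\|\gamma_0+d\|_1-\|\gamma_0\|_1)$$

over $\|d\|_1\le C's\lambda$, up to an error $o_p(r^2)$. Define

$$D_1=-\sum_{j\in S}\hat d_j,\qquad D_2=\sum_{j\ge2}\hat d_j,\qquad D_3=\sum_{j>s}|\hat d_j|,\qquad G=\sum_{j>s}\xi_j\hat d_j.$$

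With $\Gamma=\sum_{j\in S}\sigma_j^{-2}\asymp s$, define also

$$D_1^*=\frac{\Gamma\xi_*}{\varphi_0},\qquad D_2^*=-\frac{4(\lambda-\xi_*)}{\varphi_0},\qquad D_3^*=D_1^*+D_2^*=\frac{(2s+c_*)\xi_*}{2\sigma^2\varphi_0}\ge0.$$

We have $\|\gamma_0+\hat d\|_1-\|\gamma_0\|_1\ge D_3-D_1$ and $\xi_S^T\hat d_S=o_p(r^2)$. The Cauchy–Schwarz inequality gives $\hat d^T\Sigma\hat d\ge D_1^2/\Gamma+D_2^2/4$. Completing squares,

$$\begin{aligned}\Psi(\hat d)\ge{}&\Psi_*+\frac{\varphi_0}{2\Gamma}(D_1-D_1^*)^2+\frac{\varphi_0}8(D_2-D_2^*)^2\\&+(\lambda-\xi_*)(D_3-D_1-D_2)+(\xi_*D_3-G)-o_p(r^2),\end{aligned}\tag{15}$$

where $\Psi_*=-\varphi_0(D_1^*)^2/(2\Gamma)-\varphi_0(D_2^*)^2/8$. Of the four terms following $\Psi_*$, the first three are nonnegative, since $\lambda\ge2\xi_*$. The fourth is at least $-o_p(r^2)$ by Equation 13.

For a matching upper bound, construct $d$ as follows. Set $d_j=-\xi_*/(\varphi_0\sigma_j^2)$ on $S$, which leaves $\gamma_{0j}+d_j>0$ because $s\lambda\to0$. Spread the weight $D_3^*$ equally over $\lceil p^\eta\rceil$ of the indices in Equation 14, and set the remaining entries to zero. Then

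$$\Psi(d)\le\Psi_*+2\eta\xi_*D_3^*+C(D_3^*)^2p^{-\eta}+o_p(r^2).$$

Here $D_3^*=O(s\lambda)$, $s=o(p^\eta)$, and $\eta$ is arbitrary. Hence $\Psi(\hat d)\le\Psi_*+o_p(r^2)$, and all four terms in Equation 15 are $o_p(r^2)$. It follows that

$$D_3=D_3^*+o_p(s\lambda),\qquad G=\xi_*D_3^*+o_p(r^2).$$

Let $G'=\sum_{j>s}\xi_j'\hat d_j$. Equation 13 with $\pm\eta$ gives $G+\eta|G'|\le\{1+\eta^2/2+o_p(1)\}\xi_*D_3$. Letting $\eta\downarrow0$ after $N\to\infty$ shows that $G'=o_p(r^2)$. Therefore

$$\frac1N\sum_i(\tfrac12-Y_i)\mu_i=\tfrac12(\xi+\xi')^T\hat d+\hat d_1O_p(N^{-1/2})=\tfrac12\xi_*D_3^*+o_p(r^2).\tag{16}$$

*Step 4: the fitted indicators.* Let $\hat Y_i=I\{e_i<\mu_i\}=I\{i\in I_-\}$. By Equation 12, the convex function $t\mapsto N^{-1}\sum_iB_i(t\mu_i)$ equals $\varphi_0Vt^2/2+o_p(r^2)$ uniformly on $[0,2]$. One of its subgradients at $t=1$ is $N^{-1}\sum_i(\hat Y_i-Y_i)\mu_i$. Bounding it by the difference quotients at $1\pm\eta$ and letting $\eta\downarrow0$ gives

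$$\frac1N\sum_i(\hat Y_i-Y_i)\mu_i=\varphi_0V+o_p(r^2).$$

Hoeffding's inequality for the entries of the Gram matrix gives

$$\frac1N\sum_i\mu_i^2=V+O_p(s^2\lambda^3)=V+o_p(r^2).$$

Combining these two displays with Equation 16,

$$\Omega:=\sum_i(v_i-\tfrac12)(v_i-\hat Y_i)=\tfrac12N\varphi_0\xi_*D_3^*+o_p(Nr^2)=\tfrac14(2s+c_*)\log p+o_p(s\log p).\tag{17}$$

*Step 5: counting.* For fixed $\varepsilon\in[-1,1]$, apply Proposition 3 with

$$Q_i(v)=v+\varepsilon(v-\tfrac12)v(1-v),\qquad q_i(v)=1+\varepsilon\{\tfrac14-3(v-\tfrac12)^2\}.$$

For $i\notin I_0$, the factor of $\Lambda$ is exactly $1-\varepsilon(v_i-\frac12)(v_i-\hat Y_i)$. Using Proposition 2 and $\log(1+t)\ge t-t^2$,

$$\log\Lambda\ge\varepsilon(\hat K/4-\Omega)-\varepsilon^2\Big(\hat K+\varphi_0^2\sum_i\mu_i^2\Big)-C\hat K\max_i|\mu_i|.$$

With probability tending to one, $\log\Lambda\le C\log N=o(s\log p)$ by Proposition 3, and $\hat K+\sum_i\mu_i^2\le Cs\log p$ by Theorem 1 and Step 4. Using both signs of $\varepsilon\ne0$, we get

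$$|\hat K/4-\Omega|\le C|\varepsilon|s\log p+o_p(s\log p).$$

Since $\varepsilon$ is arbitrary, the theorem follows from Equation 17. ■

**Remark 1** *Step 3 explains the effect. An average of many irrelevant features reproduces the common component of the relevant ones, at the same $l_1$ cost and with negligible added variance. The SVM therefore moves weight of order $s\lambda$ to the features that happen to fit the sample best. Positivity of the features is not essential. If $y'$ is an independent random sign and $x'=y'z$, then $(x',y')$ gives the same estimator, while $x_3',\dots,x_p'$ are centered and equicorrelated.*

### 2.3 The threshold for the aggregated estimator

Split the sample into $M$ parts of size $n=N/M$. Machine $l$ computes $\hat\beta^{(l)}$ with penalty $A\sqrt{\log p/n}$ and debiases it with the true Hessian:

$$\tilde\beta^{(l)}=\hat\beta^{(l)}+\Theta_0P_n^{(l)}[zI\{z^T\hat\beta^{(l)}\le1\}],$$

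where $P_n^{(l)}$ is its empirical measure. Let $\bar\beta$ be the average of the $\tilde\beta^{(l)}$. Following Section 3 of Lian and Fan (2018), let $\bar\beta^c$ keep the $\max_l\|\hat\beta^{(l)}\|_0$ entries of $\bar\beta$ that are largest in modulus.

**Corollary 1** *In the model of Equation 10, let $A\ge A_0(2)$, $s+c_*\ge0$, $\log N=o(\log p)$ and $s^4M^3\log^3p=o(N)$. Then, with probability tending to one,*

$$\|\bar\beta^c-\beta_0\|\ge c\sqrt{\log p}\,\sqrt{\frac{s\log p}N},\qquad\text{while}\qquad\|\hat\beta-\beta_0\|\le C\sqrt{\frac{s\log p}N}.$$

**Proof of Corollary 1.** The second bound follows from Proposition 1 and (B2). For the first, let

$$\mathbf a^{(l)}=(P_n^{(l)}-P)\big[w\,(I\{z^T\hat\beta^{(l)}\le1\}-I\{z^T\beta_0\le1\})\big].$$

Proposition 2 of Lian and Fan (2018) states that, with probability at least $1-p^{-c}$,

$$\|\mathbf a^{(l)}\|_\infty\le C\Big\{\Big(s\sqrt{\frac{\log p}n}\Big)^{1/2}\sqrt{\frac{K\log p}n}+\frac{K\log p}n\Big\}.$$

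Its proof uses only (A4), (A6), bounded features and a bounded density of $z^T\beta_0$ in each class. All of these hold here, with $K=Cs\log p$ by Theorem 1. Under our growth conditions the bound is $o(\xi_*)$, and it holds on all machines at once with probability tending to one.

For $\beta$ near $\beta_0$ in $l_1$ norm, $E[wI\{z^T\beta\le1\}]=\varphi_0\Sigma(-\beta_{-1}/\beta_1-\gamma_0)$. Thus Equation 11 gives, for $j>s$,

$$\tilde\beta_j^{(l)}=\hat\beta_j^{(l)}\big(1-\beta_{01}/\hat\beta_1^{(l)}\big)+(t_0\varphi_0)^{-1}\{\Sigma^{-1}(\mathbf a^{(l)}-\xi^{(l)})\}_j,$$

where $\xi^{(l)}$ is the local version of $\xi$. The first term is $O(s^2\log p/n)=o(\xi_*)$. Averaging over machines, we get, uniformly in $j>s$,

$$\bar\beta_j=-(t_0\varphi_0\sigma^2)^{-1}(\xi_j-\bar\xi)+o_p(\xi_*),$$

where $\bar\xi$ does not depend on $j$, by the Sherman–Morrison formula.

Apply Equation 14 with $\eta=1/4$ to $\xi$ and $-\xi$. Whatever the sign of $\bar\xi$, at least $p^{1/4}$ entries of $\bar\beta$ exceed $c\xi_*$ in modulus. At most $n<p^{1/4}$ entries are kept, so every kept entry exceeds $c\xi_*$. By Theorem 2 on the first machine, at least $(s\log p)/2$ kept entries have $\beta_{0j}=0$. ■

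The corollary concerns this data-driven rule only. It does not affect the guarantee in Theorem 3 of Lian and Fan (2018) for a threshold exceeding $\|\bar\beta-\beta_0\|_\infty$.

## 3. Conclusion

Under (A1)–(A3) and Equation 2, with a large fixed $A$, the $l_1$-SVM selects at most order $s\log p$ features, and this order cannot be lowered. Assumption (A6) of Lian and Fan (2018) can therefore be replaced by a theorem with $K=Cs\log p$. In general it cannot be replaced by one with $K$ of order $s$.

Several cases are not covered. We have not treated an unpenalized intercept, a cross-validated penalty, unbounded features, or sparsity beyond $\sqrt{N/\log p}$. Our example has unbounded sparse eigenvalues, so it does not exclude an $O_p(s)$ bound under an added upper eigenvalue condition. It would also be of interest to apply the censored likelihood ratio to other piecewise linear losses.

## Appendix A. Proofs of Propositions.

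**Proof of Proposition 1.** Let $t=8Ls\lambda$, which is below $1/L$ for large $N$, and write $\mathcal R(\delta)=R(\beta_0+\delta)-R(\beta_0)$. Apply Equation 6 to the hinge loss differences, followed by the bounded differences inequality. With probability at least $1-p^{-b-1}$, the empirical version of $\mathcal R(\delta)$ differs from $\mathcal R(\delta)$ by at most $C_bt\sqrt{\log p/N}$, uniformly on $\|\delta\|_1\le t$. Here $C_b$ depends only on $b$, and the deviation is at most $\lambda t/4$ when $A\ge A_0(b):=\max(1,4C_b)$.

Take any $\delta$ in this ball at which the penalized objective is no larger than at $\delta=0$. By (B2),

$$\mathcal R(\delta)+\lambda\|\delta\|_1\le\lambda t/4+2\lambda\sqrt s\,\|\delta\|\le\lambda t/4+2Ls\lambda^2+\mathcal R(\delta)/2.$$

Hence $\|\delta\|_1\le t/2$ and $\mathcal R(\delta)\le\lambda t$. If $\hat\beta-\beta_0$ were outside the ball, convexity would give such a $\delta$ on its boundary, a contradiction. This proves the first two claims.

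By (B1), the density of $z^T\beta_0$ is at most $E\ell/\beta_{01}\le L^{3/2}$. So $P(z^T\beta_0\le1-c)\ge1/(2L)$ for some $c>0$. With probability at least $1-e^{-N/(2L)}$, some observation satisfies this inequality. It belongs to $I_-$ once $\|\hat\beta-\beta_0\|_1<c$. ■

**Proof of Proposition 2.** Consider any minimizer, with support $T$ of size $k$. If $k=0$, then $I_0$ is empty. Let $k\ge1$.

If $|I_0|>k$, then $k+1$ of the vectors $z_{iT}\in\mathbb R^k$ lie on one affine hyperplane. This has probability zero.

If $|I_0|<k$, then Equation 4 puts $N\lambda\kappa_T-\sum_{i\in I_-}z_{iT}$ in the span of $\{z_{iT}:i\in I_0\}$. For fixed index sets and signs, the former vector is almost surely nonzero and is independent of the latter vectors. So this also has probability zero.

There are finitely many index sets and signs, so almost surely $|I_0|=k$ for every minimizer. All square submatrices of the data matrix are almost surely nonsingular, so a minimizer is determined by $(I_0,T)$. The set of minimizers is then finite and convex, and hence a single point. ■

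**Proof of Proposition 3.** Condition on $\omega_1,\dots,\omega_N$. Let $W$ have rows $w_i^T$, and let $\zeta=(z_{11},\dots,z_{N1})^T$. Almost surely, every square submatrix of $(\mathbf 1,W)$ is nonsingular. Let $\mathbb Q$ be the law under which the $\zeta_i$ are independent with distribution functions $Q_i\circ F_i$.

A *pattern* $\pi$ consists of a partition $(I_-,I_0,I_+)$ of the observations, a set $T\subset\{2,\dots,p\}$ with $|I_0|=|T|+1$, and signs $\kappa_T\in\{-1,1\}^T$. By Proposition 2, when $\hat\beta_1>0$ the estimator has a pattern, in which $T$ and $\kappa_T$ are the support and signs of $\hat\beta_{-1}$. Let $\mathcal B_\pi$ be the event that $\hat\beta_1>0$ and the pattern is $\pi$.

Fix $\pi$. The equations $t+w_i^T\gamma=\zeta_i$ for $i\in I_0$, with $\gamma$ supported on $T$, determine $(t,\gamma)$ as a function of $\zeta_{I_0}$. Put $m_i=t+w_i^T\gamma$ and $v_i=F_i(m_i)$ for all $i$. Define

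$$\mathcal C_\pi=\{\zeta:\ t>0,\ \operatorname{sign}\gamma_T=-\kappa_T,\ \zeta_i<m_i\text{ on }I_-,\ \zeta_i>m_i\text{ on }I_+\},$$

$$J_\pi=\{\mathbf 1^T\alpha:\ \alpha\in[0,1]^N,\ \alpha_{I_-}=1,\ \alpha_{I_+}=0,\ (W^T\alpha)_T=N\lambda\kappa_T,\ \|W^T\alpha\|_\infty\le N\lambda\}.$$

The set $J_\pi$ is a possibly empty subinterval of $[0,N]$ that does not depend on $\zeta$. Write $|J_\pi|$ for its length. On $\mathcal B_\pi$ we have $\zeta\in\mathcal C_\pi$, $t=1/\hat\beta_1$ and $\gamma=-\hat\beta_{-1}/\hat\beta_1$.

*The contribution of one pattern.* We may assume $I_-\ne\emptyset$. On $\mathcal B_\pi$, the first coordinate of Equation 4 reads

$$N\lambda=\sum_{i\in I_-}(\zeta_i-m_i)+t\,\mathbf 1^T\alpha+N\lambda\kappa_T^T\gamma_T,\qquad\mathbf 1^T\alpha\in J_\pi.$$

Let $i_*$ maximize $v_i/\ell_i$ over $I_-$. This index is a function of $\zeta_{I_0}$. Given the other coordinates of $\zeta$, the last display confines $\zeta_{i_*}$ to an interval of length $t|J_\pi|$. The density of $\zeta_{i_*}$ is at most $\ell_{i_*}$, so

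$$P(\mathcal B_\pi\mid\zeta_{I_0})\le I\{t>0,\ \operatorname{sign}\gamma_T=-\kappa_T\}\ t|J_\pi|\ell_{i_*}\prod_{i\in I_-\setminus\{i_*\}}v_i\prod_{i\in I_+}(1-v_i).$$

On $\mathcal B_\pi$, the integrand of Equation 5 equals $\Lambda v_{i_*}/(t\ell_{i_*})$, which is also a function of $\zeta_{I_0}$. Its expectation over $\mathcal B_\pi$ is therefore at most

$$|J_\pi|\,E\Big[I\{t>0,\ \operatorname{sign}\gamma_T=-\kappa_T\}\prod_{I_0}q_i(F_i(\zeta_i))\prod_{I_-}Q_i(v_i)\prod_{I_+}\{1-Q_i(v_i)\}\Big]=|J_\pi|\,\mathbb Q(\mathcal C_\pi).$$

*Summing over patterns.* It remains to prove that, for every $\zeta$,

$$\sum_\pi|J_\pi|\,I\{\zeta\in\mathcal C_\pi\}\le N.\tag{18}$$

Let $\zeta\in\mathcal C_\pi$, and let $\tau$ be an interior point of $J_\pi$. The equalities defining $J_\pi$, together with $\mathbf 1^T\alpha=\tau$, determine $\alpha$ as an affine function of $\tau$. Its derivative $\dot\alpha$ is nonzero, is supported on $I_0$, and satisfies $(W^T\dot\alpha)_T=0$.

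For $i\in I_0$ we have $\dot\alpha_i\ne0$, since otherwise $W_{I_0\setminus\{i\},T}$ would be singular. For $j\notin T$ we have $(W^T\dot\alpha)_j\ne0$, since otherwise $W_{I_0,T\cup\{j\}}$ would be singular. As $\tau$ is interior, it follows that

$$0<\alpha_i<1\ \ (i\in I_0),\qquad|(W^T\alpha)_j|<N\lambda\ \ (j\notin T).\tag{19}$$

Now take any $(t',\gamma')\in\mathbb R\times\mathbb R^{p-1}$. The inequalities $u_+\ge\alpha_iu$ and $N\lambda\|\gamma'\|_1\ge-\alpha^TW\gamma'$ give

$$\sum_i(t'+w_i^T\gamma'-\zeta_i)_++N\lambda\|\gamma'\|_1-\tau t'\ge-\alpha^T\zeta.$$

Equality holds at $(t,\gamma)$. By Equation 19, equality forces $\gamma'$ to be supported on $T$ and $t'+w_i^T\gamma'=\zeta_i$ on $I_0$. So $(t,\gamma)$ is the unique minimizer of the left side.

The left side does not involve $\pi$, and its minimizer determines $\pi$. Thus the intervals $J_\pi$ with $\zeta\in\mathcal C_\pi$ have disjoint interiors. This proves Equation 18, and integrating it under $\mathbb Q$ proves Equation 5.

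Finally, each of the following events has probability at least $1-\eta$: the integrand of Equation 5 is at most $N/\eta$; $\min_iu_i\ge\eta/N$; and $\max_i\ell_i^2\le NL/\eta$. On the event of Proposition 1, we have $\hat\beta_1\ge3/(4L)$ and $I_-\ne\emptyset$. Since $v_i\ge u_i$ on $I_-$, we obtain $\Lambda\le C(N/\eta)^{5/2}$. ■

## Appendix B. Discussion of Assumptions (B1) and (B2).

Suppose a density $F'$ is $\ell^2$-Lipschitz on $\mathbb R$. Then $\min(F,1-F)\ge(F')^2/(2\ell^2)$. Hence $F'\le2\ell\sqrt{F(1-F)}$, which says that $\vartheta\circ F$ is $\ell$-Lipschitz. We use this fact in both criteria below.

**Assumptions (A1)–(A3) imply (B1)–(B2).** Let $\Pi$ be the product of the law of $y$ and the uniform law on $[0,1]^{p-1}$. Let $\chi(t,\omega)$ be the density of $(z_1,\omega)$ with respect to $dt\,d\Pi$. By (A1), it is $L_0$-Lipschitz in $t$ and vanishes for $|t|>1$, so it is bounded by $L_0$. We may take $\ell^2=L_0/\int\chi(t,\omega)dt$. Then

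$$E[\ell^2g(\omega)]\le L_0\int g\,d\Pi\qquad\text{for all }g\ge0,\tag{20}$$

and in particular $E\ell^2\le L_0$.

Put $d\Pi_0=\beta_{01}^{-1}\chi(m_0,\omega)\,d\Pi$. Then $\Pi_0\le L_0^2\Pi$ and $H=\int\tilde z\tilde z^Td\Pi_0$. By (A3) and symmetry, the eigenvalues of $H$ are at least $1/L_0$. So the mass of $\Pi_0$ is at least $H_{22}\ge1/L_0$, and

$$L_0^{-2}\le EF'(m_0\mid\omega)\le\{2E\ell^2\cdot P(z^T\beta_0\le1)\}^{1/2}.$$

This completes the verification of (B1).

For (B2), let $D=\sum_{j\ge2}\delta_j$. Almost everywhere under $\Pi_0$, we have $|m_0|\le1$ and

$$yD/2=\tilde z^T\delta-m_0\delta_1-y(x_{-1}-\tfrac12\mathbf 1)^T\delta_{-1}.$$

Squaring and integrating under $\Pi_0$ gives $D^2\le C(\delta^TH\delta+\|\delta\|^2)\le C\delta^TH\delta$. Since $\int(w^T\delta_{-1})^2d\Pi=D^2/4+\|\delta_{-1}\|^2/12$, it follows that

$$\|\delta\|^2+\int(w^T\delta_{-1})^2d\Pi+\int(\tilde z^T\delta)^2d\Pi\le C\delta^TH\delta.\tag{21}$$

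The inner integral in Equation 3 is nonnegative, so we may restrict the expectation to $|m_0|\le2$. Use $\chi(t,\omega)\ge\chi(m_0,\omega)-L_0|t-m_0|$ and $|\tilde z^T\delta|\le2\|\delta\|_1$. For $\|\delta\|_1\le\beta_{01}/4$, this gives

$$R(\beta_0+\delta)-R(\beta_0)\ge\tfrac25\delta^TH\delta-C\|\delta\|_1\int(\tilde z^T\delta)^2d\Pi.$$

Equations 20 and 21 now give (B2), for a large enough $L$ depending only on $L_0$.

**A criterion allowing dependent features.** Suppose that $z\in[-1,1]^p$ has a density, (A2) holds, and the eigenvalues of $H$ are at least $1/L_0$. Suppose also that $F'(\cdot\mid\omega)$ is $L_0$-Lipschitz and $F'(m_0\mid\omega)\ge1/L_0$ almost surely.

Then $|m_0|\le1$, and (B1) holds with $\ell^2=L_0$. For small $\|\delta\|_1$, Equation 3 bounds the excess risk below by $cE(\tilde z^T\delta)^2$. Moreover,

$$\|\delta\|^2\le L_0\delta^TH\delta\le CE(\tilde z^T\delta)^2,\qquad E(w^T\delta_{-1})^2\le2E(\tilde z^T\delta)^2+2\delta_1^2.$$

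So (B2) holds. This covers Equation 10 for every $\nu$, because there $F'(t\mid\omega)=\varphi(t-m_0)$.

**Smoothness in the other coordinates.** Lian and Fan (2018) ask for bounded partial derivatives in all coordinates, although their proofs differentiate only in $x_1$. A dimension-free bound cannot hold across all faces of the cube. Such a density would be at most $L_0\min_j\min(x_j,1-x_j)$, whose integral is $L_0/(2p+2)$. Our example satisfies both remaining readings of their condition. For uniform $\nu$, the densities and all their first partial derivatives are bounded inside the cube, uniformly in $p$. If $\nu$ is $C^1$ on $\mathbb R$, the densities are $C^1$ on all of $\mathbb R^p$.
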